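# Lower Bounds for Acceleration Driven Clause Learning on Finite-State Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Acceleration Driven Clause Learning* (ADCL) is a calculus by Frohn and Giesl for linear *Constrained Horn Clauses* (CHCs). We determine its worst-case cost, with exact acceleration, on problems with one predicate whose arguments take $N$ values. A simple strategy learns at most $2^{N^2/4+O(N\log N)}$ clauses. If the number of syntactic implicants is polynomial in $N$, it takes at most $2^{N^2/2+O(N\log N)}$ steps. We construct satisfiable problems of size polylogarithmic in $N$ on which no strategy improves the constants $1/4$ and $1/2$, even with restarts. Moreover, three conjunctive rules suffice to force $2^{\Omega(N^2)}$ steps. For reasonable strategies, four functional rules force $2^{\Omega(N^2)}$ learned clauses, although they have only $2^{O(N\log N)}$ inequivalent resolvents.

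## 1 Introduction

Many verification problems can be expressed as satisfiability of CHCs. The ADCL calculus [3] explores resolution proofs for linear CHCs depth-first. When it meets a loop, it learns the loop's transitive closure, and it prunes sequences of clauses that are subsumed by a known clause.

Frohn and Giesl show that learning can shorten proofs enormously, and that ADCL may diverge on infinite-state problems. This leaves open what ADCL costs when termination is not at issue, and how much a good strategy can save. We answer both questions, in the worst case, for one predicate over a finite domain.

Learned clauses are transitive relations, and there are $2^{(1/4+o(1))N^2}$ such relations on $N$ points. However, a problem with many inequivalent resolvents need not be hard.

**Example 1.** Consider values $a_0,\dots,a_{m-1},b_0,\dots,b_{m-1}$. For $i,j<m$, let $\varphi_{ij}$ be a conjunctive rule with the ground instances
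$$\mathsf F(a_i)\Rightarrow \mathsf F(b_j)\qquad\text{and}\qquad \mathsf F(x)\Rightarrow \mathsf F(x)\ \text{ for all values } x.$$
Every non-empty set of pairs $(a_i,b_j)$ arises from a resolvent, so there are $2^{m^2}-1$ inequivalent resolvents. But ADCL may apply each rule once and accelerate the resulting sequence. The learned clause subsumes all resolvents.

So a lower bound has to exclude every shortcut that can be assembled by nested acceleration. We obtain the following results.

- Some satisfiable problems require $2^{N^2/4-O(N\log N)}$ learned clauses and $2^{N^2/2-O(N\log N)}$ steps under **every** strategy (Thm. 10). A simple strategy matches both bounds on all one-predicate problems whose number of syntactic implicants is polynomial in $N$ (Thm. 4).
- Three conjunctive rules can force $2^{\Omega(N^2)}$ steps under every strategy (Thm. 16). With one predicate, two cannot (Prop. 18).
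- Under reasonable strategies, four rules that are partial functions can force $2^{\Omega(N^2)}$ learned clauses (Thm. 17).

The hard problems use linear integer arithmetic (LIA) and have size polynomial in $\log N$, so the bounds are doubly exponential in the bit width. Yet each problem has an interval as a model, and its least model is reached after one rule application. Already with an 8-bit argument, the construction of Thm. 10 forces more than $2^{11000}$ learned clauses.

All results concern the calculus with exact acceleration, as defined in [3], and not the approximations used in its implementation.

Sect. 2 recalls ADCL. Sect. 3 presents the matching bounds, and Sect. 4 treats problems with few rules. We discuss related work in Sect. 5. The appendix contains the full proofs.

## 2 Preliminaries

Logarithms are binary, relations are composed from left to right, and "$::$" concatenates sequences.

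**Constrained Horn Clauses.** Throughout, there is a single uninterpreted predicate $\mathsf F$. A clause is a *fact* $\psi\Rightarrow\mathsf F(\vec Y)$, a *rule* $\mathsf F(\vec X)\land\psi\Rightarrow\mathsf F(\vec Y)$, a *query* $\mathsf F(\vec X)\land\psi\Rightarrow\bot$, or a *conditional empty clause* $\psi\Rightarrow\bot$. The condition $\psi$ is a quantifier-free theory formula in negation normal form, possibly with auxiliary variables. The clause is *conjunctive* if $\psi$ is a conjunction of literals.

The *ground instances* of a clause arise by instantiating it with a model of $\psi$ and dropping $\psi$. For a rule $\varphi$, they form a binary relation $R_\varphi$. The rule is *functional* if $R_\varphi$ is a partial function. A *problem* $\Phi$ is a finite set of clauses. It has $N$ *configurations* if all arguments of $\mathsf F$ in its ground instances come from a set of $N$ tuples.

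A sequence of clauses stands for its resolvent, so a sequence of rules denotes the composition of their relations. A sequence is *consistent* if its resolvent has a ground instance. It is a *refutation* if, in addition, the resolvent is a conditional empty clause.

A *syntactic implicant* of a clause is obtained by choosing a model of $\psi$ and replacing $\psi$ by the conjunction of those of its literals that hold in the model. The set of all syntactic implicants of $\Phi$ is $\mathsf{sip}(\Phi)$.

We write $\varphi\sqsubseteq\pi$, $\varphi\sqsubset\pi$, and $\varphi\approx\pi$ for inclusion, strict inclusion, and equality of the sets of ground instances. For a set $S$, we call $\varphi$ *redundant*, written $\varphi\sqsubseteq S$, if $\varphi\sqsubseteq\pi$ for some $\pi\in S$. *Strict redundancy* $\varphi\sqsubset S$ is defined likewise. Between two sequences, $\approx$ is meant elementwise.

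**Acceleration.** For a non-empty sequence $\rho$ of conjunctive rules, $\mathsf{accel}(\rho)$ is a conjunctive rule whose relation is the transitive closure $R_\rho^+$.

**Definition 2 (ADCL [3]).** A *state* $(\Pi,[\varphi_1,\dots,\varphi_k],[B_0,\dots,B_k])$ consists of a problem, a *trace*, and sets of *blocking clauses*. The clauses in $\mathsf{sip}(\Pi)$ are *known*, and redundancy refers to them by default. A clause $\varphi$ is *blocked* if $\varphi\sqsubseteq B_k$. It is *active* if it is not blocked and extends the trace consistently. The operation $\mathsf{bt}$ removes $\varphi_k$ and $B_k$ and adds $\varphi_k$ to $B_{k-1}$. The inference rules are:

- **Init:** Start with $(\Phi,[\,],[\varnothing])$.
- **Step:** Append a known active clause to the trace, with blocking set $\varnothing$.
- **Accelerate:** For a non-empty suffix $\rho$ of rules, *learn* $\pi=\mathsf{accel}(\rho)$ by adding it to $\Pi$. Replace $\rho$ by $\pi$, and the last $|\rho|$ blocking sets by $\{\pi\}$.
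- **Covered:** Apply $\mathsf{bt}$ if a non-empty suffix is strictly redundant, or a suffix of length at least 2 is redundant.
- **Backtrack:** Apply $\mathsf{bt}$ if no known rule or query is active and $\varphi_k$ is not a query.
- **Refute:** Return $\mathsf{unsat}$ if the trace is a refutation.
- **Prove:** Return $\mathsf{sat}$ if the trace is empty and no fact or conditional empty clause is active.

We additionally allow **Restart**, which leads from any state to $(\Pi,[\,],[\varnothing])$. This only strengthens the lower bounds.

**Definition 3 (Strategies).** As in [3], a strategy is *reasonable* if:

1. it uses Covered whenever a suffix that permits Covered was built without changing $\Pi$;
2. it prefers Accelerate to Step;
3. it accelerates only the shortest suffix of rules whose acceleration is not redundant;
4. it starts traces only with facts or conditional empty clauses.

A reasonable strategy is *eager* if it never restarts and always uses the first applicable rule among Covered, Refute, Accelerate, Step, Backtrack, and Prove.

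So when a reasonable strategy applies Step, the acceleration of every non-empty suffix of rules is redundant.

## 3 The Complexity of ADCL

We start with the upper bound in Sect. 3.1. Sect. 3.2 turns finite systems into CHC problems, and Sect. 3.3 identifies traces that no strategy can avoid. Sect. 3.4 gives the matching lower bound.

### 3.1 An Upper Bound

**Theorem 4 (Upper Bound).** *Let $\Phi$ have one predicate, $N$ configurations, and $c\ge1$ syntactic implicants. Every reasonable derivation learns at most $2^{N^2/4+O(N\log N)}$ clauses. Every eager strategy reaches $\mathsf{sat}$ or $\mathsf{unsat}$ within $c^3\cdot2^{N^2/2+O(N\log N)}$ steps.*

*Proof (Sketch).* The learned clauses are distinct transitive relations, which can be counted with the theorem of Kleitman and Rothschild [9]. An eager strategy never has more than two rules on its trace. ∎

### 3.2 Systems and Their Encodings

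**Definition 5 (System, Encoding).** A *system* $\mathcal S$ consists of a finite set $D$ of configurations and a relation $R_\alpha\subseteq D^2$ for each letter $\alpha$ of a finite alphabet. Its *completion* has three further configurations $\mathit{init},\mathit{live},\mathit{err}$ and the relations
$$\hat R_\alpha=R_\alpha\cup\{(\mathit{init},\mathit{live}),(\mathit{live},\mathit{live})\}.$$
A problem $\Phi$ *encodes* $\mathcal S$ if $\mathsf{sip}(\Phi)$ consists of

- one fact $f$, which yields $\mathsf F(x)$ exactly for $x\in D\cup\{\mathit{init}\}$,
- one rule with relation $\hat R_\alpha$ for each letter $\alpha$, and
- the query $\mathsf F(\mathit{err})\Rightarrow\bot$.

We identify letters with their rules. Every encoding is satisfiable, with least model $D\cup\{\mathit{init},\mathit{live}\}$.

**Lemma 6 (Succinct Encodings).** *Number the configurations of the completion by $0,\dots,N-1$, with $\mathit{live}$ and $\mathit{err}$ last, and represent letters by bit strings. Suppose that a Boolean circuit with $g$ gates and inputs decides whether $(x,y)\in\hat R_\alpha$. Then $\mathcal S$ has a LIA encoding with one rule, and one with a conjunctive rule for each letter. In both, every clause has size polynomial in $g$.*

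An *expression* is built from letters by concatenation and Kleene plus. We define $R_w$ for words by composition, and $R_E=\bigcup_{w\in L(E)}R_w$ for expressions. By induction, every known rule has the relation $\hat R_E$ for some expression $E$. This is the correspondence between clauses and regular languages from [3].

In particular, $f::\rho$ is consistent for every non-empty sequence $\rho$ of known rules. It is never redundant, as it yields $\mathsf F(\mathit{live})$.

### 3.3 Unavoidable Traces

Fix an encoding. A derivation is *exhaustive* if its last state is the first one with $f\in B_0$. Every derivation of $\mathsf{sat}$ has an exhaustive prefix.

**Definition 7 (Pending Sequences).** For sequences of rules, let $\rho\preceq[\pi_1,\dots,\pi_k]$ if $\rho=\rho_1::\dots::\rho_k$ for non-empty $\rho_i\sqsubseteq\pi_i$. Consider a state with trace $[\varphi_1,\dots,\varphi_n]$ and a non-empty sequence $\rho$ of known rules. Write $\theta=f::\rho$. Then $\rho$ is

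- *irreducible* if no element is strictly redundant and no infix of length at least 2 is redundant;
- *disabled* if, for some $k\le n$ with $k<|\theta|$, we have $\varphi_i\approx\theta_i$ for all $i\le k$ and $\theta_{k+1}\sqsubseteq B_k$;
- *pending* if it is irreducible and not disabled.

The relation $\preceq$ is a preorder. For every such $\rho$ there is an irreducible $\rho'\succeq\rho$: take a shortest $\rho'\succeq\rho$ and replace its elements by maximal known rules above them.

Disabled sequences come from the soundness proof in [3], which fixes a minimal sequence over the final set of clauses. As Backtrack only inspects the clauses known at the time, we instead update the sequence whenever a clause is learned.

**Lemma 8 (Pending Sequences Are Explored).** *Let $\rho$ be pending in a state of an exhaustive derivation. Then in this or a later state, Backtrack is applied to a trace $f::\rho'$, where $\rho'\succeq\rho$ is irreducible in that state. If the derivation is reasonable, then $\rho'$ is a single transitive rule.*

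**Corollary 9.** *Consider an exhaustive derivation with $T$ steps.*

1. *For every non-empty word $w$, some trace $f::\rho$ with $w\preceq\rho$ occurs. If the derivation is reasonable, then $\rho$ can be taken to be a single transitive rule.*
2. *If the last state has $M$ pairwise inequivalent $\sqsubseteq$-maximal known rules, then $T\ge\binom M2$.*

### 3.4 A Matching Lower Bound

To make Example 1 hard, we let each $b_j$ be reached from at most half of the $a_i$. A clock enforces this restriction. It needs only $O(\log m)$ configurations, because a subsuming clause has to reproduce the ground instances for each bit of the clock.

Let $m$ be even, $P=m^2/2$, and $r=\lceil\log P\rceil$. A *time* $\tau\in\{0,\dots,P-1\}$ belongs to the *column* $j(\tau)=\lfloor2\tau/m\rfloor$. It *resets* column $j$ if $\tau=jm/2$.

The system $\mathcal C_m$ has configurations $a_i,b_j$ for $i,j<m$, and $c_{k,0},c_{k,1}$ for $k<r$. Its letters are the pairs $(\tau,i)$ with $i<m$. The relation $R_{(\tau,i)}$ consists of

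- $(a_{i'},a_{i'})$ for all $i'$,
- $(a_i,b_{j(\tau)})$,
- $(b_j,b_j)$ for all columns $j$ that $\tau$ does not reset, and
- $(c_{k,x},c_{k,y})$ for all $k$, where $x$ and $y$ are the $k$-th bits of $\tau$ and $(\tau+1)\bmod P$.

**Theorem 10 (Lower Bound).** *For all large $N$, there is a satisfiable LIA problem of size $(\log N)^{O(1)}$ with one unary predicate, $N$ configurations, three clauses, and $O(N^3)$ syntactic implicants such that every derivation of $\mathsf{sat}$*

- *learns at least $2^{N^2/4-O(N\log N)}$ clauses, and*
- *has at least $2^{N^2/2-O(N\log N)}$ steps.*

*This holds for all strategies, with or without restarts.*

*Proof (Sketch).* Choose $m/2$ indices for each column and write them periodically, following the clock. By Cor. 9 (1), a single clause subsumes a full period. That clause follows the clock as well, so it has no room for further entries. Hence it determines all but one of the chosen sets. Counting gives the first bound, and Cor. 9 (2) gives the second. ∎

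The same cost can arise for unsatisfiable problems after one unlucky choice.

**Corollary 11.** *Add the fact $\top\Rightarrow\mathsf F(\mathit{err})$ to the problem of Thm. 10. The result has a derivation of $\mathsf{unsat}$ with four steps. But both lower bounds apply to every derivation of $\mathsf{unsat}$ without restarts whose first Step uses $f$.*

## 4 Problems with Few Rules

The rule of Thm. 10 has many syntactic implicants. We now show that the quadratic exponent persists with three conjunctive rules. The difficulty is that indices must then be spelled out over many steps, and acceleration can splice different spellings together.

**Definition 12 (Cover Number).** For a system $\mathcal S$, let $\kappa(\mathcal S)$ be the least size of a set $\mathcal E$ of expressions such that every non-empty word $w$ satisfies $R_w\subseteq R_E$ for some $E\in\mathcal E$.

By Cor. 9 (1), every exhaustive derivation has at least $\kappa(\mathcal S)$ steps. If it is reasonable, then it ends with at least $\kappa(\mathcal S)$ known rules.

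A *square* is a non-empty word $uu$, and a *square reduction* replaces a factor $uu$ by $u$. The *skeleton* of an expression is the word obtained by erasing all plus operators. Let $t_1t_2\dots$ be the sequence of first differences of the Thue–Morse sequence. It is a square-free word over $\{-1,0,1\}$ [12], and $t_k$ is computable in time polynomial in $\log k$.

Let $m=2^r$ and $\lambda=2r+2$. For $i,j\in\{0,1\}^r$ with $ij=x_1\dots x_{2r}$, define the *block*
$$\beta(i,j)=\triangleright\,(t_1,x_1)\dots(t_{2r},x_{2r})\,\triangleleft .$$
The key observation is that acceleration creates few new blocks, however deeply it is nested.

**Lemma 13 (Splicing).** *If the skeleton of $E$ is a concatenation of at most $L$ blocks, then at most $3L$ different blocks occur as factors of words in $L(E)$.*

We combine a detector for blocks with small automata that bound the length of the skeleton. A system is *binary-branching* if each configuration has at most two successors per letter.

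**Lemma 14 (Fixed Alphabet).** *Over some fixed alphabet, there are binary-branching systems $\mathcal B_m$, for all large powers of two $m$, with $O(m)$ configurations and $\kappa(\mathcal B_m)\ge2^{(1/6-o(1))m^2}$.*

**Lemma 15 (Three Letters).** *Fix an alphabet $\Gamma$. For every binary-branching system $\mathcal S$ over $\Gamma$ with $n$ configurations, there is a binary-branching system $\mathcal S'$ over three letters with $O(n)$ configurations and $\kappa(\mathcal S')\ge\kappa(\mathcal S)$.*

**Theorem 16 (Three Rules).** *For all large $N$, there is a satisfiable conjunctive LIA problem of size $(\log N)^{O(1)}$ with one unary predicate, $N$ configurations, one fact, three rules, and one query such that every derivation of $\mathsf{sat}$ has $2^{\Omega(N^2)}$ steps. Every reasonable derivation of $\mathsf{sat}$ learns $2^{\Omega(N^2)}$ clauses. Both bounds allow restarts.*

Functional rules on $N$ configurations have at most $(N+1)^N$ inequivalent resolvents. So in the next theorem, the quadratic exponent is caused by acceleration itself.

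**Theorem 17 (Functional Rules).** *For all large $N$, there is a satisfiable conjunctive LIA problem of size $(\log N)^{O(1)}$ with one unary predicate, $N$ configurations, one fact, four functional rules, and one query such that every reasonable derivation of $\mathsf{sat}$ learns $2^{\Omega(N^2)}$ clauses, even with restarts.*

Finally, the bound for arbitrary strategies in Thm. 16 needs three rules.

**Proposition 18 (Two Rules).** *Let $\Phi$ have one predicate and $c$ syntactic implicants, exactly two of which are rules. Then some derivation, not necessarily reasonable and with two restarts, reaches $\mathsf{sat}$ or $\mathsf{unsat}$ in $O(c^3)$ steps.*

## 5 Related Work and Conclusion

For one predicate, $N$ configurations, and polynomially many syntactic implicants, the best strategy for ADCL needs $2^{(1/4+o(1))N^2}$ learned clauses and $2^{(1/2+o(1))N^2}$ steps in the worst case. Eager strategies attain both bounds.

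**Related Work.** The closest result is the non-termination theorem of [3]. It uses an infinite-state problem and a reasonable strategy, and rests on the fact that an expression contains at most one square-free word. We owe to it the use of expressions and square-free words. Over a finite domain, long words necessarily share their relations, so we have to reason about inclusion of relations instead of languages. We are not aware of earlier quantitative bounds for ADCL or its variant for non-termination [4]. Accelerated bounded model checking [5] blocks paths differently, and we make no claim about it.

Flat acceleration [1,11] computes sets of reachable configurations. So does forward resolution with subsumption [13]. With an exact entailment check, the latter solves our satisfiable problems after deriving one fact. In contrast, ADCL learns no facts and compares a sequence with one known clause at a time.

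This second restriction is essential for our bounds on learned clauses. If every learned clause had to contribute a ground instance that no earlier learned clause has, at most $N^2$ clauses could be learned. The redundancy check of Transitive Relation Learning [6] is of that kind.

The constant $1/4$ comes from counting partial orders [9], where bipartite orders give the classical lower bound. Kim and Roush [8] showed that two relations can generate $2^{\Omega(N^2)}$ products, and closures under composition also underlie size-change termination [10]. The size of such a closure does not yield a lower bound for ADCL, as Example 1 and Prop. 18 show.

**Future Work.** The optimal constant in the exponent for a fixed number of rules remains open. So does the question whether Thm. 17 extends to strategies that are not reasonable.

## A Auxiliary Lemmas

Let $E$ be an expression with skeleton $s$. Its subexpressions of the form $E_0^+$ occupy a set $\mathcal I$ of intervals of positions of $s$. This set is *laminar*: any two members are disjoint or nested. Conversely, every non-empty word with a laminar set of intervals arises from an expression.

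A *walk* is a sequence of positions from $1$ to $|s|$. Each move either leads from $x$ to $x+1$, or *jumps over* some $[y,x]\in\mathcal I$ by going from $x$ back to $y$. The *label* of a walk is the sequence of letters at its positions. The labels are exactly the words of $L(E)$, as walks are the accepting paths of the position automaton of $E$ [7]. A *run* is a maximal jump-free segment of a walk.

**Lemma 19 (Walks).** *Let $I=[y,x]\in\mathcal I$.*

1. *A walk enters $I$ only at $y$.*
2. *Let $W$ be a whole walk, or a segment with both ends outside $I$. If $W$ jumps over no proper subinterval of $I$, then every jump over $I$ is directly preceded and followed in $W$ by a jump-free pass through $I$.*
3. *The label of a walk can be turned into $s$ by square reductions, one for each jump, where $|u|$ is the length of the interval jumped over.*
4. *If a walk has a jump, then each of its runs contains an interval that the walk jumps over.*

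*Proof.* A jump to a position of $I\setminus\{y\}$, or from a position of $I\setminus\{x\}$, belongs to an interval that meets $I$ without containing it. By laminarity, this is a proper subinterval of $I$. This gives (1). It also gives (2), by following $W$ backwards and forwards from the jump.

For (3), apply (2) to a shortest interval that is jumped over. Remove the jump and one of the two passes, and repeat.

For (4), the claim is clear for the first and last run. The run between jumps over $[y,x]$ and $[y',x']$ is $[y,x']$. If $x'\ge x$, it contains $[y,x]$. Otherwise $[y',x']\subset[y,x]$ by laminarity, so it contains $[y',x']$. ∎

**Lemma 20 (Counting Intervals).** *A laminar set of intervals within $\lambda L$ positions has at most $2L$ members whose length is divisible by $\lambda$.*

*Proof.* Discard all other members. We show by induction that a member of length $a\lambda$ contains at most $2a-1$ members, including itself. This is clear if it contains no other member. If it has exactly one maximal proper submember, that one has length at most $(a-1)\lambda$, giving at most $2a-2$ members. If it has at least two, they are disjoint, giving at most $1+(2a-2)$. Now sum over the maximal members. ∎

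**Lemma 21 (Aligned Reductions).** *Let a word be a concatenation of pieces of length $\ell$. A square reduction $uu\to u$ with $\ell$ dividing $|u|$ has the same result as deleting some of the pieces.*

*Proof.* Deleting any factor of length $|u|$ from $uu$ yields $u$. Choose one that starts at the beginning of a piece. ∎

## B Missing Proofs

### B.1 Proof of Theorem 4

In a reasonable derivation, each learned clause is transitive and inequivalent to all earlier clauses. A transitive relation is determined by its diagonal, the classes of mutually related elements of its reflexive closure, and a partial order on these classes. By [9], there are $2^{N^2/4+O(N)}$ partial orders on $N$ elements. So the number $A$ of Accelerate steps is at most $2^N N^N2^{N^2/4+O(N)}$.

Now consider an eager strategy. Non-empty traces are always consistent. If the trace ends with a query or a conditional empty clause, then Refute applies. On any other non-empty trace, Step or Backtrack applies, and on the empty trace, Step or Prove applies. So the strategy does not get stuck.

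If the trace ends with two rules, then either their resolvent is redundant and Covered applies, or its acceleration is not redundant and Accelerate applies. Hence traces have length at most 3.

Take any finite prefix of the derivation and put $M=c+A$. Let $n_k$ count how often a clause is placed at position $k$. Then $n_1\le c$, since a clause that leaves position 1 stays blocked there.

A clause that is placed at position $k+1$ is not in $B_k$, as it is active or newly learned and non-redundant. So removing it by $\mathsf{bt}$ enlarges $B_k$. This happens at most $M$ times while one clause stays at position $k$. Moreover, Accelerate removes at most $A$ clauses from position $k+1$, and at most one remains at the end. Thus
$$n_{k+1}\le Mn_k+A+1\le M(n_k+1).$$
Apart from the first and last step, each step places a clause or applies $\mathsf{bt}$. So there are $O(cM^2)$ steps. ∎

### B.2 Proof of Lemma 6

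Use auxiliary variables, bounded by $0$ and $1$, for the bits $X_k,Y_k$ of the arguments, the bits $Z_k$ of the letter, and the gates. Let $\psi$ state that $X=\sum2^kX_k$, that $Y=\sum2^kY_k$, that the gates are evaluated correctly, and that the output is 1. A negation $G=\neg U$ becomes $G=1-U$. A conjunction $G=U\land V$ becomes $G\le U$, $G\le V$, and $G\ge U+V-1$. So $\psi$ is a conjunction of LIA literals.

Fixing the $Z_k$ by equations yields a conjunctive rule for each letter. The single rule with condition $\psi\land\bigwedge_k(Z_k=0\lor Z_k=1)$ has exactly these rules as its syntactic implicants. The fact has the condition $0\le Y\le N-3$, and the query has the condition $X=N-1$. ∎

### B.3 Proof of Lemma 8

No sequence is pending in the last state. So for the first claim, it suffices to consider a step $s\leadsto s'$ with $\rho$ pending in $s$, and to show that one of the following holds:

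- the step applies Backtrack to a trace $\approx f::\rho$, or
- some $\rho'\succeq\rho$ is pending in $s'$.

*Step and Restart.* These add neither known nor blocking clauses, so $\rho$ stays pending.

*Covered and Backtrack.* Here $\rho$ stays irreducible. Suppose that the new blocking clause disables it. As no element of $f::\rho$ is strictly redundant, the trace of $s$ is then elementwise equivalent to a prefix of $f::\rho$.

Covered does not apply to this trace. For suffixes without $f$, this follows from irreducibility. The fact $f$ is not strictly redundant, and longer sequences starting with $f$ are not redundant.

So the step is Backtrack. If the prefix were proper, the next rule of $\rho$ would be known and would extend the trace consistently. It would not be blocked, since $\rho$ is pending in $s$. This would prevent Backtrack, so the trace is $\approx f::\rho$.

*Accelerate.* Let $\pi$ be the learned clause, and call the clauses known in $s$ *old*. The new blocking set $\{\pi\}$ disables no irreducible sequence. Otherwise, that sequence would have two adjacent elements $\sqsubseteq\pi$, and their resolvent would be $\sqsubseteq\pi$ by transitivity.

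If $\pi$ is redundant in $s$, then $\rho$ stays irreducible and hence pending. So assume that it is not. Starting with $\rho$, repeatedly replace by $\pi$ an element $\sqsubset\pi$, or an infix $\sqsubseteq\pi$ of length at least 2. Each replacement shortens the sequence, or keeps its length and adds a copy of $\pi$. So the process ends with some $\rho'\succeq\rho$.

This sequence is irreducible in $s'$. With respect to $\pi$, this holds by construction. No element is strictly redundant with respect to an old clause, as each element is $\pi$ or comes from $\rho$. Every infix of length at least 2 subsumes such an infix of $\rho$, so no old clause subsumes it.

Suppose that an old set $B_k$ disables $\rho'$. Then each of the first $k+1$ elements of $f::\rho'$ is subsumed by an old clause, so none is $\pi$. Thus they form a prefix of $f::\rho$, and $\rho$ was already disabled in $s$. This is a contradiction, so $\rho'$ is pending in $s'$.

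*Reasonable derivations.* Consider the application of Backtrack to $f::\rho'$, where $\rho'$ is irreducible. Suppose that Step was applied to this trace after its last element was placed. Then $\mathsf{accel}(\rho')$ was redundant. Since $\rho'\sqsubseteq\mathsf{accel}(\rho')$, irreducibility implies that $\rho'$ is a single rule equivalent to its acceleration.

Otherwise, the last blocking set still has its initial value. It blocks all known rules, so it is $\{\pi\}$, where the last element $\pi$ was placed by Accelerate. Then $\rho'\sqsubseteq\pi$ by transitivity, and irreducibility gives $\rho'=[\pi]$. ∎

### B.4 Proof of Corollary 9

For (1), choose an irreducible $\rho\succeq w$ in the initial state. It is pending, so Lemma 8 applies.

For (2), take from each of the $M$ equivalence classes a rule that became known first. Order these rules $\pi_1,\dots,\pi_M$ by the time at which they became known. At that time, $[\pi_i]$ is pending. This is clear for an original rule. A learned $\pi_i$ is subsumed by no earlier clause, and if the trace starts with $f$, then $B_1$ contains only earlier clauses.

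By Lemma 8 and maximality, Backtrack is subsequently applied to a trace $\approx[f,\pi_i]$. At that point, each $\pi_j$ with $j<i$ is known and hence blocked. By maximality, it is equivalent to a member of $B_2$. As $\pi_j\not\approx\pi_i$, that member was added by $\mathsf{bt}$, from a trace $\approx[f,\pi_i,\pi_j]$. So at least $\binom M2$ different traces occur. ∎

### B.5 Proofs of Theorem 10 and Corollary 11

Choose the largest even $m$ with $2m+2\lceil\log(m^2/2)\rceil+3\le N$. Then $m=N/2-O(\log N)$. Pad $\mathcal C_m$ with isolated configurations and encode it with one rule by Lemma 6. Its relations are decided by circuits of size $(\log N)^{O(1)}$, and it has $m^3/2$ letters.

**Known rules are words.** Every $\hat R_w$ is transitive. On the $a_i$ and $b_j$, it consists of loops and pairs $(a_i,b_j)$. On each set $\{c_{k,0},c_{k,1}\}$, it has at most one pair. The pairs added by the completion are transitive as well. By induction, every known rule has the relation $\hat R_u$ for some non-empty word $u$.

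**Punctual words.** Call a word *punctual* if the times of adjacent letters increase by 1 modulo $P$. A non-empty word $u$ is punctual iff $R_u$ has a pair on $\{c_{k,0},c_{k,1}\}$ for every $k$. So if $v$ is punctual and $R_v\subseteq R_u$, then $u$ is punctual.

Let $\mathrm{col}_j(u)=\{i\mid(a_i,b_j)\in R_u\}$. Then $i\in\mathrm{col}_j(u)$ iff $u$ contains a letter $(\tau,i)$ with $j(\tau)=j$ such that no later letter resets $j$. If such a time $\tau$ occurs twice in a punctual word, then $j$ is reset after the first occurrence. So each of the $m/2$ times of column $j$ contributes at most one index. Hence $|\mathrm{col}_j(u)|\le m/2$ for punctual $u$.

**Counting.** Let $T$ be the length of the exhaustive prefix of the derivation. Let $S=(S_0,\dots,S_{m-1})$ be a tuple of $m/2$-element subsets of $\{0,\dots,m-1\}$. Let $w_S$ be a word with times $0,\dots,P-1$ that lists $S_j$ during the times of column $j$.

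Apply Cor. 9 (1) to the punctual word $w_S^T$. Traces have length at most $T$. So some factor $v$ of length at least $P$ is subsumed by a known rule, and hence by a maximal rule $\pi$ of the last state. Write $R_\pi=\hat R_u$. Then $u$ is punctual.

Let $j$ be any column other than that of the last letter of $v$. The last $P$ letters of $v$ contain the times of column $j$ in order, with no later reset of $j$. Therefore
$$S_j\subseteq\mathrm{col}_j(v)\subseteq\mathrm{col}_j(u),$$
and equality holds by cardinality. So $R_\pi$ determines all components of $S$ but one.

Put $C=\binom m{m/2}\ge2^m/(m+1)$. One maximal rule serves at most $mC$ of the $C^m$ tuples. So the number of inequivalent maximal rules is at least
$$C^{m-1}/m=2^{m^2-O(m\log m)}=2^{N^2/4-O(N\log N)}.$$
At most $m^3/2$ of them are original. Cor. 9 (2) gives the bound on steps. This proves Thm. 10.

For Cor. 11, the short derivation applies Init, Step with the new fact, Step with the query, and Refute. No refutation starts with $f$. So without restarts, $f$ must be removed by $\mathsf{bt}$. Until then, the new fact is never active and subsumes no suffix of the trace. Hence this part of the derivation is an exhaustive derivation for the original problem, to which the argument above applies. ∎

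### B.6 Proof of Lemma 13

Let $W$ be a segment of a walk whose label is a block. Let $p$ and $q$ be its first and last position. As the markers occur once in a block, $W$ visits each of $p$ and $q$ only once. We show that $W$ has at most one jump.

Suppose that $W$ jumps over an interval that does not contain $p$, and let $I$ be a shortest such interval. By Lemma 19 (1), $W$ enters $I$ at its first position. It moves right only in unit steps, so it visits all of $I$ before this jump. Hence $q\notin I$. By the choice of $I$, no proper subinterval is jumped over. So Lemma 19 (2) yields a square in the label of $W$. But blocks are square-free.

Thus every interval jumped over contains $p$. After its first jump, $W$ is therefore to the left of $p$, and it stays there because it cannot revisit $p$. So there is no second jump.

A segment without jumps reads one of the at most $L$ blocks of the skeleton. If there is one jump, over $I=[y,x]$, then $q=p+\lambda-1-|I|$. Since $p\equiv1$ and $q\equiv0\pmod\lambda$, the length $|I|$ is divisible by $\lambda$. Moreover, $I$ determines the block, because $p$ is the last position of $\triangleright$ up to $x$. By Lemma 20, at most $2L$ blocks arise in this way. ∎

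### B.7 Proof of Lemma 14

Let $p$ be the largest odd number with $Q:=p(p+1)(p+2)\le\lambda m^2/6$, and let $L=\lfloor Q/\lambda\rfloor$. Then $p=o(m)$, $L\le m^2/6$, and $L=(1/6-o(1))m^2$. The numbers $p_k=p+k-1$ for $k=1,2,3$ are pairwise coprime. Put $z_k=\star\,t_1\dots t_{p_k-1}$.

Letters have four tracks. Track 0 holds one of the eight symbols used for blocks, and tracks 1 to 3 hold symbols from $\{-1,0,1,\star\}$. Consider the following languages:

- $K_0$: track 0 is a concatenation of blocks.
- $K_k$ for $k=1,2,3$: track $k$ is a prefix of $z_k^\omega$.
- $K_4$: at most one position has $\star$ on all of the tracks 1 to 3.

Each of them is closed under square reductions. For $K_0$, a square must contain a marker, as $t$ is square-free. So $\lambda$ divides $|u|$, and Lemma 21 applies. Likewise, a square in $z_k^\omega$ contains $\star$, so $p_k$ divides $|u|$. The claim for $K_4$ is clear.

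These languages have partial deterministic automata with $\lambda$, $p_1$, $p_2$, $p_3$, and 2 states. Let $\mathcal B_m$ be the disjoint union of these automata and the following detector, which reads track 0.

The detector has configurations $\mathit{src}_i,\mathit{tgt}_j$ for $i,j\in\{0,1\}^r$, and $a_v,b_v$ for bit strings $v$ of length at most $r$, where $a_\varepsilon=b_\varepsilon$. All $\mathit{src}_i$ and $\mathit{tgt}_j$ have a loop for every letter. For bits $x$ and $|v|<r$, the other transitions are
$$\mathit{src}_i\xrightarrow{\triangleright}a_i,\qquad a_{xv}\xrightarrow{(t_{r-|v|},\,x)}a_v,\qquad b_v\xrightarrow{(t_{r+|v|+1},\,x)}b_{vx},\qquad b_j\xrightarrow{\triangleleft}\mathit{tgt}_j.$$
So $(\mathit{src}_i,\mathit{tgt}_j)\in R_w$ iff $\beta(i,j)$ occurs on track 0 of $w$. The system is binary-branching and has $O(m)$ configurations.

Each sequence of $L$ blocks is track 0 of exactly one word in $K_0\cap\dots\cap K_4$. Here, membership in $K_4$ follows from $\lambda L\le Q$ and coprimality. Call these $(m^2)^L$ words *test words*.

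Suppose that $R_w\subseteq R_E$ for a test word $w$. In each of the five automata, $R_w$ relates the initial state to an accepting state. So $L(E)$ meets each $K_k$, possibly in different words. By Lemma 19 (3) and closure under square reductions, the skeleton of $E$ lies in all five languages. Its length is at most $Q$, since otherwise positions $1$ and $Q+1$ would violate $K_4$. So its track 0 consists of at most $L$ blocks.

By the detector, every block of $w$ occurs on track 0 of a word in $L(E)$. Lemma 13, applied to the projection of $E$ to track 0, leaves at most $3L$ such blocks. Hence $E$ covers at most $(3L)^L\le(m^2/2)^L$ test words, and $\kappa(\mathcal B_m)\ge2^L$. ∎

### B.8 Proof of Lemma 15

We use Brandenburg's theorem [2]: for every finite alphabet, there is a morphism into ternary words that maps square-free words to square-free words, and whose images of letters all have the same positive length.

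Let $h$ be such a morphism on $\Gamma\times\{0,1,2\}$, with images of length $\ell_0$. It is injective on letters, since $h(\gamma\gamma')$ is square-free for $\gamma\ne\gamma'$. Define *code words* of length $\ell=3\ell_0$ by
$$H(\alpha)=h\big((\alpha,0)(\alpha,1)(\alpha,2)\big),$$
and extend $H$ to words. Each third of a code word determines $\alpha$.

**Squares are aligned.** We show that $\ell$ divides $|u|$ for every square $uu$ in a word $H(w)$. Write $H(w)=h(\tilde w)$, where the second components of $\tilde w$ cycle through $0,1,2$. Factors of $\tilde w$ of length at most 5 are square-free. If $|u|<2\ell_0$, then $uu$ would lie in the image of such a factor, which is impossible.

So the first $u$ contains the complete image $h(\gamma)$ of a letter of $\tilde w$, and this image recurs $|u|$ positions later. Suppose that the second occurrence straddles the images of adjacent letters $\gamma'\ne\gamma''$. Then $h(\gamma)=xy$, where $x$ is a non-empty suffix of $h(\gamma')$ and $y$ is a non-empty prefix of $h(\gamma'')$. So $h(\gamma'\gamma)$ contains $xx$ and $h(\gamma\gamma'')$ contains $yy$. This forces $\gamma'=\gamma=\gamma''$, a contradiction.

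Hence the second occurrence is the image of a letter of $\tilde w$, which is $\gamma$ by injectivity. The second components agree, so $\ell$ divides $|u|$.

**Decoding expressions.** We show that for every ternary expression $E$, there is an expression $E'$ over $\Gamma$ such that $H(w)\in L(E)$ implies $w\in L(E')$.

We may assume that $L(E)$ contains some $H(w)$. By Lemmas 19 (3) and 21, the skeleton of $E$ has the form $H(s)$. Moreover, walks with labels in the image of $H$ only jump over intervals whose length is divisible by $\ell$. Discard all other intervals.

Mark position $\ell_0+1$ of each code word in $H(s)$. Replace each remaining interval by the set of indices of the code words whose marks it contains. This yields a laminar set of non-empty intervals over $s$, and thus an expression $E'$.

Consider a walk with label $H(w)$. It reads its $n$-th letter at a position congruent to $n$ modulo $\ell$. So it visits exactly one mark for each letter of $w$. By Lemma 19 (4), every run has at least $\ell$ positions and hence contains a mark.

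Thus the visited marks start with the first mark and end with the last. Two consecutive ones are either neighbors within a run, or the last and first mark of an interval that is jumped over. So they form a walk of $E'$.

At most one jump occurs while a code word of $H(w)$ is read. So its first or its last third is read in the same run as its mark, and therefore from the code word of $H(s)$ that carries this mark. This third determines the letter. Hence the walk of $E'$ has label $w$.

**The system.** The configurations of $\mathcal S'$ are the pairs $(x,v)$, where $x$ is a configuration of $\mathcal S$ and $v$ is a proper prefix of a code word. On a letter $e$, we go from $(x,v)$ to $(x,ve)$ if $ve$ is again such a prefix. We go to $(y,\varepsilon)$ if $ve=H(\alpha)$ and $(x,y)\in R_\alpha$. This system is binary-branching.

A word leads from $(x,\varepsilon)$ to $(y,\varepsilon)$ iff it is $H(w')$ for some $w'$ with $(x,y)\in R_{w'}$. So $R_{H(w)}\subseteq R_E$ in $\mathcal S'$ implies $R_w\subseteq R_{E'}$ in $\mathcal S$. Thus $\kappa(\mathcal S')\ge\kappa(\mathcal S)$. ∎

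### B.9 Proof of Theorem 16

Apply Lemma 15 to $\mathcal B_m$, obtaining $\mathcal B'_m$. Its configurations can be represented by $\log m+O(1)$ bits. In this representation, the transitions of B.7 and B.8 are decided by circuits of size $(\log m)^{O(1)}$.

Choose the largest power of two $m$ for which the representations fit into $N-3$ values, and pad with isolated configurations. Then $m=\Theta(N)$ and $\kappa(\mathcal B'_m)=2^{\Omega(N^2)}$. Lemma 6 yields an encoding with three conjunctive rules, and Cor. 9 (1) gives both bounds. ∎

### B.10 Proof of Theorem 17

Let $D$ be the set of configurations of $\mathcal B'_m$. We add a fourth letter $z$ and use the configurations $(D\times\{0,1\})\cup\{d_0,d_1,e_0,e_1\}$.

- The letter $z$ maps $(x,b)$ to $(x,1-b)$ and $d_b$ to $d_{1-b}$.
- An old letter $\alpha$ maps $(x,b)$ to $(y_b,0)$, where $y_0,y_1$ list the $\alpha$-successors of $x$, possibly with repetition. If there is no successor, the result is undefined. Moreover, $\alpha$ maps $d_b$ to $e_b$.
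- All letters fix $e_0$ and $e_1$.

All $\hat R_\alpha$ and $\hat R_z$ are partial functions, and $\hat R_{zzz}=\hat R_z$. Choose $m=\Theta(N)$ and encode the system as in B.9. Consider the exhaustive prefix of a reasonable derivation of $\mathsf{sat}$.

**The closure of $z$ is learned.** By Cor. 9 (1), some transitive known rule subsumes $z$. It contains $(d_0,d_1)$, so its expression contains a word consisting only of $z$. Every word of an expression uses all of its letters, so the expression contains no other letter. Hence the relation of this rule is $\hat R_z^+$. Let $\zeta$ be the first known rule with this relation. It is learned, as it is not functional.

**Earlier rules give $d_0$ a single successor.** We claim that every rule known before $\zeta$ is of one of three kinds:

- its relation is $\hat R_z$;
- its relation is $\hat R_{zz}$;
- on $\{d_0,d_1,e_0,e_1\}$, it is a function into $\{e_0,e_1\}$ that fixes $e_0$ and $e_1$.

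The original rules satisfy this property, and composition preserves it. Acceleration preserves the last two kinds, and accelerating the first kind yields the relation of $\zeta$. This proves the claim.

**Simulating branching.** Let $w=\alpha_1\dots\alpha_n$ be a non-empty word over the old letters, and let
$$\sigma=[\zeta,\alpha_1,\zeta,\alpha_2,\dots,\zeta,\alpha_n].$$
In the state directly after $\zeta$ is learned, choose an irreducible $\rho\succeq\sigma$. Every non-empty prefix of $\sigma$ gives $d_0$ two successors, so $\rho$ starts with $\zeta$.

We have $f\notin B_0$, and no earlier clause subsumes $\zeta$. So only the new blocking set $\{\zeta\}$ could disable $\rho$. As in B.3, irreducibility excludes this. Hence $\rho$ is pending.

By Lemma 8, a single known rule subsumes $\sigma$. Let $E$ be its expression. It contains an old letter, because $(d_0,e_0)\in R_E$. Let $E'$ result from $E$ by erasing $z$.

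Restrict the relations to $D\times\{0,1\}$ and project them to $D$. The projection of $R_\sigma$ contains the relation $R_w$ of $\mathcal B'_m$, since $\zeta$ can set the bit arbitrarily before each letter. The projection of $R_E$ is contained in the relation $R_{E'}$ of $\mathcal B'_m$. Thus $R_w\subseteq R_{E'}$.

As $w$ was arbitrary, at least $\kappa(\mathcal B'_m)=2^{\Omega(N^2)}$ rules are known at the end. Only four of them are original. ∎

### B.11 Proof of Proposition 18

Let $a,b$ be the two rules. The languages of
$$a^+,\qquad(a^+b^+)^+,\qquad\big((a^+b^+)^+a^+\big)^+$$
and of their versions with $a$ and $b$ exchanged partition the non-empty words by first letter, last letter, and set of letters. All words of an expression agree on these three data. So the language of every expression lies within one of the six classes.

From the empty trace, apply Step with $a$ and accelerate it. Then apply Step with $b$, accelerate it, and accelerate the whole trace. Do the same with $a$. Now restart, repeat the procedure with $a$ and $b$ exchanged, and restart again.

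If a Step is impossible, skip to the next restart. In that case, either the extended trace is inconsistent and the remaining classes of this round have empty relations, or the rule is blocked. If it is blocked, then the transitive clause just learned subsumes these classes.

After these $O(1)$ steps, the acceleration of every consistent sequence of known rules is redundant. So an eager continuation learns nothing. The count from B.1, with $M=c+O(1)$, gives $O(c^3)$ steps. ∎
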